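\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{rem}{\bf Remark}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{An Energy Identity for PID-Type Continuous-time Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Tao, Yue and Cao states that their first-order PID algorithm for distributed optimization converges exponentially for all positive gains. We derive it from a single identity, obtained by multiplying the closed-loop equation by a fixed combination of the error and its derivative. The resulting Lyapunov function has no constant to tune, and its derivative has no cross term to absorb. The proof covers the hypothesis used in the original argument, and also convex local costs with a strongly convex sum. For nonconvex local costs, we show that a gain restriction is unavoidable and give a sufficient one. The same multiplier handles the second-order algorithm, whose original gain condition we disprove and replace.
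\end{abstract}

\section{Introduction}
In distributed optimization (DO), the agents of a network minimize the sum of their private costs while communicating only with their neighbors. Many continuous-time DO algorithms combine local gradient descent with proportional-integral (PI) feedback of the disagreement between agents \cite{wang,kia}.

Exponential convergence of PI algorithms is usually proved by repairing a weak Lyapunov function. The squared distance to the equilibrium is nonincreasing in a suitable metric, but its derivative does not involve the integral state. One therefore adds a second term, and chooses weights so that the indefinite terms it creates can be absorbed. Kia, Cort\'es and Mart\'inez \cite[Thm.~6]{kia} do this using an orthogonal change of coordinates and the inverse of the reduced Laplacian. Qu and Li \cite{qu} treat general primal-dual flows with an off-diagonal block and a Schur complement estimate. Yi et al.\ \cite{yirsi} weaken the convexity hypothesis to a restricted secant inequality. A different route is taken by Li and Nagahara \cite{linag}, who handle convex local costs with a strongly convex sum through integral quadratic constraints and the Kalman--Yakubovich--Popov lemma; see also \cite{lizhu}.

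Tao, Yue and Cao \cite{tao} added derivative feedback. Their main result, \cite[Thm.~1]{tao}, asserts that the resulting first-order PID algorithm converges exponentially for all positive gains.\footnote{All statements about \cite{tao} refer to its arXiv version. The revised conference version mentioned there was not consulted.} Its proof uses a generalized inverse of the Laplacian and four auxiliary constants subject to coupled conditions. The closest later work is by Centorrino, Hoteit, Balta and Lygeros \cite[Thm.~4.2]{cent} (see also \cite{sppid}). They show that PID saddle-point flows with a strongly convex cost and full-row-rank constraints are contracting for all gains. After a full-rank factorization of the Laplacian, this gives the theorem for strongly convex local costs, with the stronger conclusion of contractivity. Their proof rests on a logarithmic-norm lemma for saddle matrices, in a metric whose off-diagonal block is again chosen small.

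This paper gives a proof that needs no repair step. In terms of the error $e$ and one auxiliary signal $w$, the algorithm reads
\[
M\dot e+c_1h(e)+\cL w=0,\qquad \dot w=c_2\dot e+c_4e,
\]
where $M$ is positive definite, $h$ is the gradient error and $\cL$ is the Laplacian. The inner product of the first equation with $\dot w$ is an exact energy balance,
\[
\dot V=-c_2\,\dot e\T M\dot e-c_1c_4\,e\T h(e).
\]
The right side controls $e$ and $\dot e$. These determine $\cL w$ through the first equation, so they bound $V$, and exponential decay follows. No change of basis, inverse Laplacian, block-matrix inequality or small parameter is needed.

Multiplying by a combination of a signal and its derivative is the classical device behind the Popov criterion \cite[Sec.~7.1]{khalil}. Its link with Bregman divergences is developed for mirror descent in \cite{lilaib}, and Bregman divergences are used for the Arrow--Hurwicz flow in \cite{nied}. Our observation is that the controller's own proportional and integral gains supply a multiplier for which the energy is already a strict Lyapunov function.

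Section II fixes the hypotheses, and Section III states the results for the two algorithms of \cite{tao}. Section IV gives two counterexamples that delimit them. Section V concludes, and the proofs are in the Appendix.

\section{PRELIMINARY}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\col(\cdot)$ for a stacked vector. The graph is undirected and connected, with $N\ge2$ vertices and weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. Put $\cL=L\otimes I_n$. The kernel of $\cL$ consists of the vectors $\mathbf 1_N\otimes z$, and its range consists of the vectors whose $N$ blocks sum to zero. By the spectral theorem,
\begin{equation}\label{eq:spec}
\sigma_2\,w\T\cL w\le\|\cL w\|^2\le\sigma_N\,w\T\cL w,\quad w\in\R^{Nn}.
\end{equation}

\begin{definition}
Let $m,l>0$. A $C^1$ function $g$ is \emph{$m$-strongly convex} if $(y-z)\T(\nabla g(y)-\nabla g(z))\ge m\|y-z\|^2$ for all $y,z$. It is \emph{$l$-smooth} if $\nabla g$ is $l$-Lipschitz.
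\end{definition}

\subsection{Problem Statement}
Agent $i$ holds a $C^1$ cost $f_i:\R^n\to\R$ and an estimate $x_i\in\R^n$. With $x=\col(x_1,\dots,x_N)$, set
\[
f(z)=\sum_{i=1}^Nf_i(z),\qquad F(x)=\sum_{i=1}^Nf_i(x_i).
\]
The agents seek the minimizer of $f$.

\begin{ass}\label{ass}
One of the following holds.
\begin{itemize}
\item[(a)] $F$ is $m$-strongly convex and $l$-smooth.
\item[(b)] $f$ is $m$-strongly convex and $l$-smooth, and every $f_i$ is convex.
\item[(c)] $f$ is $m$-strongly convex, and every $f_i$ is $l$-smooth but possibly nonconvex.
\end{itemize}
We put $\kappa=0$ in cases (a) and (b), and $\kappa=\kappa_0$ in case (c), where $\kappa_0=9Nl^2/(2m\sigma_2)$.
\end{ass}

\begin{rem}\label{rem:read}
In \cite{tao}, one letter denotes both $f$ and $F$, and that function is assumed strongly convex and smooth. The proof in \cite[App.~B]{tao} applies the assumption to $F$, which is case (a). However, \cite[Rem.~1]{tao} reads it as a condition on $f$ and allows nonconvex $f_i$. Under that reading, convergence for all gains is false (Example~1). Cases (b) and (c) are the two forms in which we recover it.
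\end{rem}

In each case $f$ is strongly convex, so it has a unique minimizer $z^*$. Let $x^*=\mathbf 1_N\otimes z^*$. Then $\cL x^*=0$, and the blocks of $\nabla F(x^*)$ sum to $\nabla f(z^*)=0$. For $e=x-x^*$, define
\begin{align*}
D(e)&=F(x^*+e)-F(x^*)-e\T\nabla F(x^*),\\
h(e)&=\nabla D(e)=\nabla F(x^*+e)-\nabla F(x^*).
\end{align*}
We say that $F$ satisfies the \emph{sector condition} if there are $\mu,\ell>0$ such that, for all $e$,
\begin{equation}\label{eq:sector}
e\T h(e)\ge\mu\|e\|^2,\qquad \|h(e)\|\le\ell\|e\|.
\end{equation}
Since $D(e)=\int_0^1e\T h(se)\,ds$, this implies
\begin{equation}\label{eq:D}
0\le D(e)\le\tfrac{\ell}{2}\|e\|^2.
\end{equation}

In case (a), \eqref{eq:sector} holds by definition. In the other cases it holds once part of the proportional feedback is counted as part of the cost. This is the restricted strong convexity argument of Shi et al.\ \cite{extra} (see \cite{yirsi} for nonconvex costs), which we reprove for completeness.

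\begin{lem}\label{lem}
Under Assumption~\ref{ass}, $\nabla F$ is globally Lipschitz, and $F_\beta(x)=F(x)+\frac\beta2x\T\cL x$ satisfies the sector condition for every $\beta>\kappa$.
\end{lem}
\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

\section{MAIN RESULTS}

\subsection{The First-order PID Algorithm}
In stacked form, the first-order algorithm of \cite{tao} is
\begin{subequations}\label{eq:alg1}
\begin{align}
\dot x&=-c_1\nabla F(x)-c_2\cL x-\lambda-c_3\cL\dot x,\label{eq:alg1a}\\
\dot\lambda&=c_4\cL x,\qquad \textstyle\sum_{i=1}^N\lambda_i(0)=0.\label{eq:alg1b}
\end{align}
\end{subequations}
Here $c_2$, $c_4$ and $c_3$ are the proportional, integral and derivative gains. The matrix $M=I+c_3\cL$ satisfies $M\succeq I$, and $\nabla F$ is Lipschitz. Hence every initial state gives a unique $C^1$ solution on $[0,\infty)$.

\begin{thm}\label{thm1}
Let Assumption~\ref{ass} hold and let $c_1,c_2,c_3,c_4>0$. In case (c) only, suppose also that $c_2>\kappa_0c_1$. Put $\lambda^*=-c_1\nabla F(x^*)$ and $\xi=\col(x-x^*,\lambda-\lambda^*)$. Then there are $C,\rho>0$ such that every solution of \eqref{eq:alg1} satisfies
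\begin{equation}\label{eq:exp}
\|\xi(t)\|\le C\exp(-\rho t)\|\xi(0)\|,\qquad t\ge0.
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix B. In case (a) it does not use Lemma~\ref{lem}.
\end{IEEEproof}

\begin{rem}
In cases (a) and (b) the gains are arbitrary, as in \cite[Thm.~1]{tao}. The estimate is global and includes the integral state, and no second derivative of the costs is used. The equilibrium lemma \cite[Lem.~2]{tao} is not needed: \eqref{eq:exp} itself shows that $(x^*,\lambda^*)$ is the only equilibrium with $\sum_i\lambda_i=0$.
\end{rem}

\subsection{The Second-order PID Algorithm}
The second algorithm of \cite{tao} is
\begin{subequations}\label{eq:alg2}
\begin{align}
\dot x&=v,\\
\dot v&=-c_1\nabla F(x)-c_2\cL x-c_3\lambda-c_4\cL v-c_5v,\\
\dot\lambda&=\cL x,\qquad \textstyle\sum_{i=1}^N\lambda_i(0)=0.
\end{align}
\end{subequations}
We keep the original numbering, so $c_3$ is now the integral gain and $c_4$ the derivative gain. The convergence criterion in \cite[Thm.~2]{tao} is not sufficient, even for strongly convex quadratic costs (Example~2). Our multiplier gives the following replacement.

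\begin{thm}\label{thm2}
Let Assumption~\ref{ass} hold, and let $c_1,\dots,c_5>0$ satisfy
\begin{equation}\label{eq:gain}
c_3<(c_2-\kappa c_1)\,c_5.
\end{equation}
Put $\lambda^*=-(c_1/c_3)\nabla F(x^*)$ and $\xi=\col(x-x^*,v,\lambda-\lambda^*)$. Then there are $C,\rho>0$ such that every solution of \eqref{eq:alg2} satisfies \eqref{eq:exp}.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix C.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm2} differs from \cite[Thm.~2]{tao} in its gain condition and in assuming strong rather than strict convexity. In cases (a) and (b), \eqref{eq:gain} reads $c_3<c_2c_5$ and involves neither the graph nor the costs. The gains simulated in \cite{tao} satisfy it, since $0.156<0.65\cdot0.52$. Inequalities of this form appear for second-order PI schemes in \cite[Thm.~7]{andre} and \cite{yi2}.
\end{rem}

\section{NUMERICAL EXAMPLES}
Both examples have $N=2$ and $n=1$. Their trajectories are explicit and can be checked by substitution.

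\subsection{Example 1}
This example shows that case (c) requires a gain restriction. Let $a_{12}=1$, fix any $c_1,\dots,c_4>0$, and put $s=c_2+c_3+c_4$. For $r>1$, take $f_i(z)=q_iz^2/2$ with
\[
c_1q_1=s(r-1)-1,\qquad c_1q_2=s(r^{-1}-1)-1.
\]
Then $c_1(q_1+q_2)=s(r-1)^2/r-2$, which is positive for large $r$. For such $r$, the sum $f$ is strongly convex and smooth, and $x^*=0$. The vector $u=\col(1,r)$ satisfies $u+c_1\nabla F(u)+sLu=0$. Therefore
\[
x(t)=\exp(t)\,u,\qquad \lambda(t)=c_4\exp(t)\,Lu
\]
is an unbounded solution of \eqref{eq:alg1}. For instance, unit gains and $r=3$ give $f_1(z)=5z^2/2$ and $f_2(z)=-3z^2/2$.

\subsection{Example 2}
The gain condition of \cite[Thm.~2]{tao} is
\begin{equation}\label{eq:old}
\Bigl(c_1l+c_3^2+c_5^2+\sigma_N\sqrt{1+c_2^2+2c_4^2}\Bigr)^{1/2}<\eta/\gamma,
\end{equation}
where $\eta,\gamma>0$ are such that $\|\exp(-At)\|\le\gamma\exp(-\eta t)$ for $t\ge0$, with $A=\operatorname{diag}(I+c_4\cL,I,I)$. Since $A$ is symmetric and $A\succeq I$, we may take $\eta=\gamma=1$.

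Let $a_{12}=1/4$, so that $\sigma_N=1/2$, and let $f_1(z)=f_2(z)=z^2/2$. Both $f$ and $F$ are strongly convex and $2$-smooth. Choose
\[
c_1=c_3=c_5=\tfrac18,\qquad c_2=c_4=\tfrac14.
\]
The expression in parentheses in \eqref{eq:old} equals $9/32+\sqrt{19}/8<1$, so \eqref{eq:old} holds. Yet with $u=\col(1,-1)$,
\[
x(t)=\cos(t/2)\,u,\quad v(t)=\dot x(t),\quad \lambda(t)=\sin(t/2)\,u
\]
is a nonconstant periodic solution of \eqref{eq:alg2}.

\section{CONCLUSION}
Exponential convergence of the first-order PID algorithm follows from one energy identity, whose multiplier is read off from the controller. The same multiplier yields a valid gain condition for the second-order algorithm. Both arguments use the symmetry of the Laplacian, so directed graphs would require a further idea.

\section{APPENDIX}

\subsection{Appendix A: Proof of Lemma~\ref{lem}}
Replacing $F$ by $F_\beta$ replaces $h(e)$ by $h(e)+\beta\cL e$. Case (a) is therefore immediate.

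In case (b), the numbers $(y-z)\T(\nabla f_i(y)-\nabla f_i(z))$ are nonnegative and sum to at most $l\|y-z\|^2$. Each is thus at most $l\|y-z\|^2$, and for a convex $C^1$ function this bound is equivalent to $l$-smoothness \cite[Thm.~2.1.5]{nest}. So in both (b) and (c), every $f_i$ is $l$-smooth. It follows that $h$ is $l$-Lipschitz and that $\alpha:=m/N\le l$. The second inequality in \eqref{eq:sector} holds for $F_\beta$ with $\ell=l+\beta\sigma_N$.

Write $e=\bar e+\tilde e$, with $\bar e\in\ker\cL$ and $\tilde e\perp\ker\cL$. Strong convexity of $f$ gives $\bar e\T h(\bar e)\ge\alpha\|\bar e\|^2$. Hence
\begin{align*}
e\T h(e)&=\bar e\T h(\bar e)+\bar e\T\bigl(h(e)-h(\bar e)\bigr)+\tilde e\T h(e)\\
&\ge\alpha\bigl(\|e\|^2-\|\tilde e\|^2\bigr)-2l\|e\|\|\tilde e\|\\
&\ge\alpha\|e\|^2-3l\|e\|\|\tilde e\|
\ge\frac\alpha2\|e\|^2-\frac{9l^2}{2\alpha}\|\tilde e\|^2.
\end{align*}
Since $\sigma_2\|\tilde e\|^2\le e\T\cL e$, we obtain
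\[
e\T h(e)+\kappa_0\,e\T\cL e\ge\tfrac\alpha2\|e\|^2.
\]
This settles case (c). In case (b), both terms on the left are nonnegative. We may then replace $\kappa_0$ by any $\beta>0$, at the cost of a factor $\min\{1,\beta/\kappa_0\}$ on the right. \hfill$\square$

\subsection{Appendix B: Proof of Theorem~\ref{thm1}}
Suppose first that \eqref{eq:sector} holds, as it does in case (a). The blocks of $\lambda(0)-\lambda^*$ sum to zero, so we can choose $w(0)$ such that
\begin{equation}\label{eq:w}
\cL w=c_2\cL e+\lambda-\lambda^*
\end{equation}
holds at $t=0$. Define $w(t)$ by $\dot w=c_2\dot e+c_4e$. By \eqref{eq:alg1b}, the two sides of \eqref{eq:w} have the same derivative, so \eqref{eq:w} holds for all $t$. Equation \eqref{eq:alg1a} becomes
\begin{equation}\label{eq:loop}
M\dot e+c_1h(e)+\cL w=0.
\end{equation}
Its inner product with $\dot w$ is
\[
(c_2\dot e+c_4e)\T\bigl(M\dot e+c_1h(e)\bigr)+\dot w\T\cL w=0.
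\]
Three of the five terms together form the derivative of
\[
V=c_1c_2D(e)+\tfrac{c_4}{2}\,e\T Me+\tfrac12\,w\T\cL w .
\]
Moving the other two to the right gives
\begin{align}
\dot V&=-c_2\,\dot e\T M\dot e-c_1c_4\,e\T h(e)\nonumber\\
&\le-c_2\|\dot e\|^2-c_1c_4\mu\|e\|^2.\label{eq:id}
\end{align}

By \eqref{eq:spec} and \eqref{eq:loop}, $w\T\cL w\le\|M\dot e+c_1h(e)\|^2/\sigma_2$. Together with \eqref{eq:sector} and \eqref{eq:D}, this shows that $V\le K(\|\dot e\|^2+\|e\|^2)$ for a constant $K$ independent of the solution. So \eqref{eq:id} yields $\dot V\le-2\rho V$ with $2\rho=\min\{c_2,c_1c_4\mu\}/K$, and
\[
\tfrac{c_4}{2}\|e(t)\|^2\le V(t)\le V(0)\exp(-2\rho t).
\]
By \eqref{eq:spec} and \eqref{eq:D}, $V$ lies between two positive multiples of $\|e\|^2+\|\cL w\|^2$, and hence of $\|\xi\|^2$ by \eqref{eq:w}. This proves \eqref{eq:exp}.

In cases (b) and (c), pick $\beta$ with $\kappa<\beta<c_2/c_1$, and replace $(F,c_2)$ by $(F_\beta,c_2-\beta c_1)$. This changes neither \eqref{eq:alg1} nor $\nabla F(x^*)$. The new proportional gain is positive, and Lemma~\ref{lem} gives \eqref{eq:sector}. The argument above did not use the separability of $F$, so it applies unchanged. \hfill$\square$

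\subsection{Appendix C: Proof of Theorem~\ref{thm2}}
Pick $\beta>\kappa$ with $c_3<(c_2-\beta c_1)c_5$, and make the replacement used at the end of Appendix B. We may then assume that \eqref{eq:sector} holds and that $c_3<c_2c_5$.

As before, there is a signal $w$ with
\[
\cL w=c_2\cL e+c_3(\lambda-\lambda^*),\qquad \dot w=c_2v+c_3e.
\]
With $B=c_5I+c_4\cL\succeq c_5I$, the dynamics become $\dot e=v$ and
\[
\dot v+Bv+c_1h(e)+\cL w=0.
\]
Take the inner product with $\dot w$. For the function
\begin{align*}
E={}&\tfrac{c_2}{2}\|v\|^2+c_3\,e\T v+\tfrac{c_3}{2}\,e\T Be\\
&+c_1c_2D(e)+\tfrac12\,w\T\cL w,
\end{align*}
the result is
\begin{align*}
\dot E&=-v\T(c_2B-c_3I)v-c_1c_3\,e\T h(e)\\
&\le-\delta\bigl(\|e\|^2+\|v\|^2\bigr),
\end{align*}
where $\delta=\min\{c_2c_5-c_3,\,c_1c_3\mu\}>0$. The first three terms of $E$ form a positive definite quadratic form in $(e,v)$, because $c_3^2<c_2c_3c_5$.

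Here the dissipation does not control $\cL w$, so we add an observer-type term in the manner of \cite{praly}. The signal $\theta=v+\cL w$ satisfies $\dot\theta=-\theta+d$, where
\[
d=v-Bv-c_1h(e)+\cL(c_2v+c_3e).
\]
By \eqref{eq:sector}, $\|d\|^2\le K(\|e\|^2+\|v\|^2)$ for some constant $K$. Also $\frac{\mathrm d}{\mathrm dt}\|\theta\|^2\le-\|\theta\|^2+\|d\|^2$. Thus $W=\frac{K+1}{\delta}E+\|\theta\|^2$ satisfies
\[
\dot W\le-S,\qquad S:=\|e\|^2+\|v\|^2+\|\theta\|^2.
\]
By \eqref{eq:D} and the bound $0\le w\T\cL w\le\|\theta-v\|^2/\sigma_2$, the function $W$ lies between two positive multiples of $S$. Hence $W$ and $S$ decay exponentially. Finally, $\col(e,v,\theta)$ is an invertible linear function of $\xi$, which gives \eqref{eq:exp}. \hfill$\square$

\end{document}
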